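# Globally Convergent Policy Gradient with Clipped Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies over bounded action spaces are usually clipped Gaussian, truncated Gaussian or beta distributions. We show that the choice of distribution can decide whether policy gradient finds an optimal policy. For a clipped Gaussian policy with learned correlations, we prove that every stationary point of the return is near-optimal in finite-state problems with control-affine dynamics and nonconcave quadratic rewards whose couplings have balanced signs. Stochastic gradient ascent reaches such a policy from any initialization with polynomially many samples, without knowing the signs. In contrast, all policies with independent coordinates and all log-concave policies share a trap in a two-dimensional problem of this class. For nearly satisfiable one-state problems with unbalanced signs, all stationary points attain an error whose order is optimal under the Unique Games Conjecture.

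## 1 Introduction

Policy gradient methods are a standard tool of reinforcement learning (RL) for continuous control. Their global convergence is understood when there is a parameter for every action (Agarwal et al., 2021), or when the one-step improvement problem has no bad stationary points (Bhandari & Russo, 2024). Neither case covers actuators that must be switched together to obtain a gain. With $d$ such actuators, the action value is nonconcave and there are $2^d$ extreme actions.

Fujita & Maeda (2018) introduced the clipped action policy gradient (CAPG), an estimator that lowers variance by using the fact that actions are clipped. They also observed that a clipped Gaussian can be multimodal whereas a truncated one cannot, and they left open how such distributions differ as policy representations.

We prove that multimodality at the bounds, combined with learned correlations, can remove all bad stationary points. Our main result is a gradient domination inequality, up to an arbitrarily small additive error, for a policy that has $O(d^2)$ parameters per state and is sampled by clipping one Gaussian vector. It gives global convergence of a model-free method built from CAPG scores. No such guarantee holds for beta policies, diagonal Gaussian policies, or truncated Gaussian policies with any covariance.

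## 2 Preliminaries

We consider a Markov decision process (MDP) with a finite state set $\mathcal S$, actions $a\in[-1,1]^d$, transition probabilities $P$, reward $r$ and discount factor $\gamma<1$. The initial distribution satisfies $\rho_0(s)\ge\rho_{\min}>0$. Let $H=1/(1-\gamma)$.

A policy $\pi$ has return $\eta(\pi)$, value functions $V^\pi$ and $Q^\pi$, and discounted state distribution $\rho^\pi(s)=\sum_t\gamma^t\Pr(s_t=s)$. The optimal return over all policies is $\eta^*$. We use the identity of Kakade & Langford (2002),

$$\eta(\pi')-\eta(\pi)=\sum_s\rho^{\pi'}(s)\Big(\mathbb E_{a\sim\pi'(\cdot|s)}Q^\pi(s,a)-V^\pi(s)\Big).\tag{1}$$

Throughout, $C$ and $O(\cdot)$ denote absolute constants, which may change between occurrences.

**Definition 2.1 (pairwise function).** A function is *pairwise* if it has the form

$$q(a)=q_0+\sum_{i=1}^dA_{0i}a_i+\sum_{1\le i<j\le d}A_{ij}a_ia_j.$$

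Its weight is $W(q)=\sum_{0\le i<j\le d}|A_{ij}|$, and its *frustration* is

$$\mathrm{Fr}(q)=\min_{\tau\in\{\pm1\}^d}\ \sum_{1\le i<j:\ \tau_i\tau_jA_{ij}<0}|A_{ij}|.$$

Linear terms do not count toward frustration. Zero frustration is balance in the sense of Harary (1953). It holds for nonnegative couplings, for couplings that become nonnegative when some actuators are reversed, and for arbitrary couplings on a tree. A pairwise function attains its maximum at a vertex of the cube.

**Definition 2.2 ($\varepsilon$-balanced MDP).** An MDP is *$\varepsilon$-balanced* if $P(s'|s,a)$ is affine in $a$ and each $q=r(s,\cdot)$ is pairwise with $|q_0|+W(q)\le1$ and $\mathrm{Fr}(q)\le\varepsilon$.

The signs $\tau$ may depend on the state and are unknown to the learner. Section 3.4 adds terms in $a_i^2$, which allow optimal actions inside the bounds.

## 3 Correlated Clipped Policy Gradient

Let $\mathcal E$ be the set of correlation matrices indexed by $\{0,\dots,d\}$, that is, positive semidefinite matrices with unit diagonal. Fix a scale $\sigma>0$ and put $\delta=\min(\sigma,1)$. The policy parameter is $\theta=(R^s)_{s\in\mathcal S}\in\Theta=\mathcal E^{\mathcal S}$, with the entries above the diagonal as coordinates.

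**Definition 3.1 (correlated clipped policy).** In state $s$, the policy $\pi_\theta$ draws

$$\mu\sim N(0,\sigma^2R^s),\qquad u\sim N(\mu,\delta^2I),\qquad x=\mathrm{clip}(u,-1,1).$$

It then draws a sign $z\in\{\pm1\}$ with conditional mean $x_0$ and executes $a=z\,(x_1,\dots,x_d)$.

There is no mean parameter. The correlations with the auxiliary coordinate $0$ take its place. We write $\eta(\theta)=\eta(\pi_\theta)$ and measure stationarity by

$$G(\theta)=\max_{\theta'\in\Theta}\langle\nabla\eta(\theta),\theta'-\theta\rangle\ge0.$$

A point is *stationary* if $G(\theta)=0$. Every local maximum is stationary.

### 3.1 Single states

Let $g(m)=\mathbb E\,\mathrm{clip}(m+\delta\xi,-1,1)$ for a standard Gaussian $\xi$. Define

$$f(\rho)=\mathbb E[g(\sigma Z)g(\sigma Z')],$$

where $Z,Z'$ are standard Gaussians with correlation $\rho$. Under the policy with matrix $R$, we have $\mathbb Ea_i=f(R_{0i})$ and $\mathbb Ea_ia_j=f(R_{ij})$. The expected value of a pairwise function and its stationarity gap are therefore

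$$F_q(R)=q_0+\sum_{i<j}A_{ij}f(R_{ij}),\qquad G_q(R)=\max_{S\in\mathcal E}\sum_{i<j}A_{ij}f'(R_{ij})(S_{ij}-R_{ij}).$$

Sums over $i<j$ include $i=0$.

It is convenient to write correlations as cosines of angles. Put $w(\varphi)=f'(\cos\varphi)\sin\varphi$, $w_0=f'(0)$ and $\kappa=f'(1)$.

**Lemma 3.1.** *For $\sigma\ge1$, the following hold.*

1. *$f$ is odd, $w_0\le f'\le\kappa$, $\sigma/C\le\kappa\le C\sigma$, and $|f''|\le C\sigma^3$.*
2. *$w$ is concave on $[0,\pi]$ and symmetric about $\pi/2$. Moreover, $|w'(\varphi)|\le f'(\cos\varphi)$, and $w(\varphi)\ge\min(1,\sigma\varphi)/C$ for $\varphi\le\pi/2$.*
3. *$w_0\le2/\pi$, $\int_0^\pi(w_0-w)\le C/\sigma$, and $f(\cos\varphi)=1-w_0\varphi+O(1/\sigma)$.*

Proofs not given in the text are in the appendix.

If a policy could be mixed with an optimal vertex $y$, it would have an ascent direction whenever it was suboptimal. Our family is not closed under mixing, so we imitate the mixture by moving angles. The difficulty is that $w$ vanishes at $0$ and $\pi$. A coordinate at the wrong bound must move much faster than the others, without separating from the coordinates coupled to it. The next lemma supplies such a motion.

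**Lemma 3.2.** *For $\sigma\ge1$, there are nondecreasing maps $N_{+1},N_{-1}:[0,\pi]\to[0,\pi]$ such that, for all $y,y'\in\{\pm1\}$ and $\varphi,\alpha,\beta\in[0,\pi]$,*

$$\sigma^2f'(\cos\varphi)\big(\cos N_y(\varphi)-\cos\varphi\big)=y-f(\cos\varphi)+O(1/\sigma),\tag{2}$$

$$|N_y(\alpha)-N_{y'}(\beta)|\le N_{yy'}(|\alpha-\beta|).\tag{3}$$

These maps give a feasible direction that changes the means as mixing would, and changes each pair correlation at least as favorably.

**Lemma 3.3.** *Let $\sigma\ge1$, $R\in\mathcal E$ and $y,\tau\in\{\pm1\}^d$, and put $y_0=1$. There is $S\in\mathcal E$ such that*

$$E_{ij}=\sigma^2f'(R_{ij})(S_{ij}-R_{ij})-\big(y_iy_j-f(R_{ij})\big)$$

*satisfies $|E_{0i}|\le C/\sigma$ for $i\ge1$, and $\tau_i\tau_jE_{ij}\ge-C/\sigma$ for $1\le i<j$.*

*Proof.* Multiplying $y_i$ and row and column $i$ of both $R$ and $S$ by $\tau_i$ multiplies $E_{ij}$ by $\tau_i\tau_j$, where $\tau_0=1$. We may thus assume that all $\tau_i=1$.

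Let $\varphi_i=\arccos R_{0i}$. Put $\varphi'_0=0$ and $\varphi'_i=N_{y_i}(\varphi_i)$, and define $S_{ij}=\cos(\varphi'_i-\varphi'_j)$. This is a Gram matrix of unit vectors in the plane, so $S\in\mathcal E$. The bound on $E_{0i}$ is (2).

Since $R$ is also a Gram matrix of unit vectors, the spherical triangle inequality gives $|\varphi_i-\varphi_j|\le\arccos R_{ij}$. By (3) and monotonicity,

$$S_{ij}\ge\cos N_{y_iy_j}(\arccos R_{ij}).$$

Since $f'\ge0$, applying (2) at the angle $\arccos R_{ij}$ gives $E_{ij}\ge-C/\sigma$. ∎

**Lemma 3.4.** *For $\sigma\ge1$, every pairwise $q$ and every $R\in\mathcal E$,*

$$\max_aq(a)-F_q(R)\le\sigma^2G_q(R)+C\Big(\frac{W(q)}{\sigma}+\sigma^3\,\mathrm{Fr}(q)\Big).$$

*Proof.* Apply Lemma 3.3 with an optimal vertex $y$ and signs $\tau$ that attain $\mathrm{Fr}(q)$. Then

$$\sigma^2G_q(R)\ge q(y)-F_q(R)+\sum_{i<j}A_{ij}E_{ij}.$$

Terms with $i=0$ or $\tau_i\tau_jA_{ij}\ge0$ are at least $-C|A_{ij}|/\sigma$. For the remaining terms, use $|E_{ij}|\le2\sigma^2\kappa+2\le C\sigma^3$. ∎

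This bound does not come from exactness of the usual semidefinite relaxation. The function $a_1a_2/2+(a_1-a_2)/4$ has zero frustration and maximum $1/2$. Its relaxation $\sum A_{ij}R_{ij}$ takes the value $9/16$ at $R_{01}=-R_{02}=1/4$, $R_{12}=7/8$.

### 3.2 Multiple states

Under control-affine dynamics, future rewards enter $Q^\pi(s,\cdot)$ only through constant and linear terms. Lemma 3.4 allows linear terms of arbitrary signs, so it applies to every policy met during learning.

**Theorem 1.** *In an $\varepsilon$-balanced MDP, for every $\sigma\ge1$ and every $\theta\in\Theta$,*

$$\eta^*-\eta(\theta)\le\frac{\sigma^2H}{\rho_{\min}}\,G(\theta)+CH\Big(\frac H\sigma+\sigma^3\varepsilon\Big).$$

*In particular, if $\varepsilon=0$, every stationary point is within $CH^2/\sigma$ of optimal, regardless of $d$ and $|\mathcal S|$.*

*Proof.* Write $\pi=\pi_\theta$ and $q_s=Q^\pi(s,\cdot)$. The affine function $a\mapsto\gamma\sum_{s'}P(s'|s,a)V^\pi(s')$ is bounded by $\gamma H$ on the cube, so its slopes have $\ell_1$ norm at most $\gamma H$. Hence $q_s$ is pairwise, with $W(q_s)\le1+\gamma H=H$ and $\mathrm{Fr}(q_s)\le\varepsilon$.

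Let $A^s$ denote the coefficients of $q_s$. Differentiating (1) gives

$$\frac{\partial\eta}{\partial R^s_{ij}}=\rho^\pi(s)A^s_{ij}f'(R^s_{ij}),\qquad G(\theta)=\sum_s\rho^\pi(s)\,G_{q_s}(R^s).\tag{4}$$

Now apply (1) with an optimal policy $\pi^*$. Since $V^\pi(s)=F_{q_s}(R^s)$, Lemma 3.4 gives

$$\eta^*-\eta(\theta)\le\sum_s\rho^{\pi^*}(s)\Big(\sigma^2G_{q_s}(R^s)+C\big(H/\sigma+\sigma^3\varepsilon\big)\Big).$$

The claim follows from (4), $\sum_s\rho^{\pi^*}(s)=H$ and $\rho^\pi(s)\ge\rho_{\min}$. ∎

For $0<\varepsilon\le1$, the choice $\sigma=\varepsilon^{-1/4}$ makes every stationary point $O(H^2\varepsilon^{1/4})$-optimal.

### 3.3 Implementation

Let $\sigma\ge1$. Conditionally on $\mu$, the vector $x$ is a clipped diagonal Gaussian. With $\phi$ and $\Phi$ the standard Gaussian density and distribution function, its CAPG scores are

$$\bar\psi_i=\begin{cases}-\phi(1+\mu_i)/\Phi(-1-\mu_i)&\text{if }u_i\le-1,\\ u_i-\mu_i&\text{if }|u_i|<1,\\ \phi(1-\mu_i)/\Phi(\mu_i-1)&\text{if }u_i\ge1.\end{cases}$$

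The gradient with respect to a correlation can be estimated from a product of two scores, as follows.

1. Draw $s\sim\rho^\pi/H$ by stopping a trajectory at a geometric time.
2. Sample an action at $s$ and keep its scores.
3. Let $\hat Q$ be the undiscounted sum of rewards from this step on, stopping with probability $1-\gamma$ after each step.
4. Output zero for states other than $s$, and

$$\hat\nabla^s_{ij}=H\sigma^2\,\hat Q\,\bar\psi_i\bar\psi_j.\tag{5}$$

The algorithm averages $n$ such estimates, takes an ascent step and projects onto the convex set $\Theta$.

**Theorem 2.** *The estimator (5) is unbiased. For each $\epsilon_0\in(0,1)$, there are a step size, a batch size $n$ and a number of iterations $T$ such that, in every $\varepsilon$-balanced MDP and from every initialization,*

$$\frac1T\sum_{t<T}\mathbb E[\eta^*-\eta(\theta_t)]\le\epsilon_0+CH\Big(\frac H\sigma+\sigma^3\varepsilon\Big).$$

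*Both $n$ and $T$ are polynomial in $|\mathcal S|,d,H,\sigma,1/\rho_{\min}$ and $1/\epsilon_0$.*

For $\varepsilon=0$, taking $\sigma=CH^2/\epsilon_0$ gives accuracy $2\epsilon_0$ with polynomially many transitions. CAPG is particularly useful at such scales. The proof shows that $\mathbb E[\bar\psi_i^2\bar\psi_j^2]\le C/\sigma$, whereas this moment equals $1$ for the conventional scores $u_i-\mu_i$.

### 3.4 Extensions

**Action costs.** Suppose that the rewards in Definition 2.2 also contain terms $D_i(s)a_i^2$ of either sign, with the absolute values of all coefficients still summing to at most one.

We represent each actuator by $m$ clipped coordinates. The policy of Definition 3.1 generates $b\in[-1,1]^{d\times m}$, and the agent executes $a_i=\frac1m\sum_lb_{il}$. During training it subtracts the known penalty

$$p(b)=\frac2{m^2}\sum_i\sum_{l<l'}(1-b_{il})(1+b_{il'})\ge0.$$

This adapts the layered construction of Ishikawa (2003).

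**Corollary 1.** *Let $\tilde G$ be the stationarity gap of the penalized return. For $\sigma\ge1$, the unpenalized return satisfies*

$$\eta^*-\eta(\theta)\le\frac{\sigma^2H}{\rho_{\min}}\,\tilde G(\theta)+CH\Big(\frac{dH}\sigma+\frac Hm+\sigma^3\varepsilon\Big).$$

*Theorem 2 extends with this error term and with sample size also polynomial in $m$.*

The result thus covers every quadratic reward with balanced cross terms, wherever its optimal actions lie.

**Low rank.** One can instead write $R^s_{ij}=v^s_i\cdot v^s_j$ with unit vectors $v^s_i\in\mathbb R^k$.

**Lemma 3.5.** *Let $\sigma\ge1$ and $k\ge4$. At a local maximum of $\eta$ over these vectors, in every state and for every $S\in\mathcal E$,*

$$(k-2)\sum_{i<j}A^s_{ij}f'(R^s_{ij})(S_{ij}-R^s_{ij})\le\sum_{i<j}|A^s_{ij}|f'(R^s_{ij})(1-S_{ij}R^s_{ij}).$$

Hence $G_{q_s}(R^s)\le C\sigma H/k$. By the last display in the proof of Theorem 1, every local maximum has error at most $CH(H/\sigma+\sigma^3\varepsilon)$ once $k\ge\sigma^4$. The number of shared noise variables needed is therefore independent of $d$.

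### 3.5 Other distributions

Consider the one-state problem

$$r(a)=\tfrac12a_1a_2+\tfrac14(a_1+a_2).$$

It is $0$-balanced. The optimal reward is $1$, and uniformly random actions earn $0$.

**Proposition 1.** *Let $\pi_0,\pi_1,\dots$ be distributions on $[-1,1]^2$, each of which has independent coordinates or is log-concave. Suppose that the expected reward never decreases and that consecutive distributions are within total variation distance $1/8$. If $\mathbb E_{\pi_0}[a_1+a_2]\le-15/8$, then every $\pi_t$ has expected reward at most $0$.*

*Proof.* Put $Y_i=(1+a_i)/2$ and $M=\mathbb E[Y_1+Y_2]$, so that $r=2Y_1Y_2-(Y_1+Y_2)/2$.

Marginals of log-concave distributions are log-concave, and a nonnegative log-concave variable satisfies $\mathbb EY^2\le2(\mathbb EY)^2$ (Karlin et al., 1961). By independence or the Cauchy–Schwarz inequality, $\mathbb EY_1Y_2\le2\,\mathbb EY_1\,\mathbb EY_2$. Therefore

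$$-M/2\le\mathbb Er\le M^2-M/2.$$

Initially $M\le1/16$, so the expected reward is always at least $-1/32$. This excludes $M\in[1/8,3/8]$, where it is at most $-3/64$. One step changes $M$ by at most $1/4$, so $M<1/8$ forever and $\mathbb Er\le0$. ∎

The proposition holds for every parameterization and every gradient estimator. It covers products of beta distributions, clipped or squashed diagonal Gaussians, and truncated Gaussians with any covariance. On the same problem, every stationary correlated clipped policy earns at least $1-C/\sigma$.

## 4 Frustrated Problems

With unrestricted signs, the one-state problem contains Max-Cut, so only approximation guarantees can be expected. We show that stationary points match the orders achieved by semidefinite programming.

### 4.1 Continuum-armed bandit problems

**Theorem 3.** *Let the reward $q$ be pairwise with $q_0=0$, $W(q)=1$ and $\max q\ge1-2\varepsilon$, where $0<\varepsilon\le1/2$. For $\sigma=\varepsilon^{-1/2}$, every stationary point satisfies $F_q(R)\ge1-C\sqrt\varepsilon$. So does every local maximum over unit vectors in $\mathbb R^k$, for any $k\ge4$.*

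Under the Unique Games Conjecture, for every small fixed $\varepsilon$, it is NP-hard to distinguish graphs with a cut of relative weight at least $1-\varepsilon$ from graphs with none above $1-c\sqrt\varepsilon$. Here $c>0$ is absolute (Khot et al., 2007; Mossel et al., 2010).

Twice the relative cut weight minus one is a reward of the above form. Rounding an action to a vertex, independently and without bias in each coordinate, preserves its expected reward. Unless the conjecture fails or $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner with any policy representation improves on the order $\sqrt\varepsilon$.

### 4.2 Control problems with arbitrary couplings

Now let both $r(s,\cdot)$ and $P(s'|s,\cdot)$ be pairwise, with arbitrary signs. Suppose that in each state the indices $0,\dots,d$ can be colored with $\chi\ge2$ colors so that no nonzero coefficient joins equal colors. One can always take $\chi=d+1$.

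**Theorem 4.** *Let $\sigma^2=1/(4\log4\chi)$. For every policy $\pi'$, every stationary point earns at least as much as the policy that, at each step, follows $\pi'$ with probability $1/(8\log4\chi)$ and otherwise acts uniformly at random.*

For one state, this is the order of the approximation ratio of Alon et al. (2006).

## 5 Related Work

Chou et al. (2017) proposed beta policies for bounded actions. Fujita & Maeda (2018) and Eisenach et al. (2019) proved variance reduction for clipped and more general transformed actions, without addressing global optimality. Seyde et al. (2021) found empirically that policies restricted to the bounds are competitive on many benchmarks.

The passage from a one-state inequality to an MDP follows Agarwal et al. (2021) and Bhandari & Russo (2024). Our contribution is the one-state inequality for a small policy class and nonconcave action values. For independent coordinates, the general guarantee is convergence to a Nash equilibrium (Leonardos et al., 2022), which can be the trap of Proposition 1. Caramanis et al. (2023) obtained benign landscapes for combinatorial problems using Gibbs distributions, which are hard to sample in general. The analysis of projected ascent is standard (Ghadimi et al., 2016).

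Gaussian rounding and the auxiliary coordinate come from Goemans & Williamson (1995). Rounding by clipping is due to Feige & Langberg (2006) and Charikar & Wirth (2004). Theorem 4 adapts their approach and that of Alon et al. (2006) to stationary points. Those algorithms solve a relaxation of a known objective and then round it, whereas we ascend the actual return.

Montanari (2016) and Mei et al. (2017) bounded low-rank local maxima of the linear relaxation, and Lemma 3.5 uses their random tangent directions. Criscitiello et al. (2024) studied nonlinear attractive interactions on spheres, where the optimum is complete alignment. In Lemma 3.4 the linear terms can conflict, so the optimum is a nontrivial cut.

A known balanced pairwise function can be maximized by a minimum cut after reversing signs (Picard & Ratliff, 1975). Our results therefore concern policy gradient, and do not enlarge the class of tractable problems. Rounding with a common threshold underlies the extension of Lovász (1983) and the bandit algorithm of Hazan & Kale (2012), both of which take the signs as given. The planar matrix in Lemma 3.3 is a smoothed form of that coupling, but it appears only in the proof.

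## 6 Discussion

We have shown that distributions over bounded actions differ in whether local improvement leads to a good policy. Correlated clipped policies have only near-optimal stationary points on a class of nonconcave control problems that traps both independent and log-concave policies.

The guarantees assume separate parameters for each state and an initial distribution with full support. They concern the parameterization of Definition 3.1, and we make no claim for clipped Gaussians with a free mean. The polynomial in Theorem 2 is large, and we report no experiments. It remains open whether the error $\varepsilon^{1/4}$ obtained from Theorem 1 can be reduced to $\sqrt\varepsilon$ in the presence of arbitrary linear terms.

## Appendix

### Proof of Lemma 3.1

The function $g$ is odd and smooth. Its derivative $g'(m)=\Pr(|m+\delta\xi|<1)$ is even, decreases in $|m|$, and integrates to $2$. For every $\sigma>0$, the Hermite expansion of $g(\sigma\,\cdot)$ gives

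$$f(\rho)=\sum_{l\text{ odd}}c_l\rho^l\quad(c_l\ge0),\qquad f^{(j)}(\rho)=\sigma^{2j}\,\mathbb E[g^{(j)}(\sigma Z)g^{(j)}(\sigma Z')].\tag{6}$$

*Part 1.* Oddness and $w_0\le f'\le\kappa$ follow from the series. For $\sigma\ge1$, the function $g$ does not depend on $\sigma$, and

$$\kappa=\sigma\int g'(m)^2\phi(m/\sigma)\,dm,\qquad|f''|\le\sigma^3\int g''(m)^2\phi(m/\sigma)\,dm.$$

The remaining bounds follow from $\phi(m)\le\phi(m/\sigma)\le\phi(0)$.

*Part 2.* In polar coordinates, Gaussians with correlation $\cos\varphi$ are $(\varrho\sin\omega,\varrho\sin(\omega+\varphi))$, where $\omega$ is uniform on the circle and independent of $\varrho$. Put $h(\omega)=g(\sigma\varrho\sin\omega)$. Then $f(\cos\varphi)=\mathbb E[h(\omega)h(\omega+\varphi)]$. Differentiating twice and integrating by parts in $\omega$ gives

$$w'(\varphi)=\mathbb E[h'(\omega)h'(\omega+\varphi)].$$

The function $h'(\omega)=\sigma\varrho\cos\omega\,g'(\sigma\varrho\sin\omega)$ is even and nonincreasing on $[0,\pi]$. It is therefore a constant plus a nonnegative mixture of indicators of arcs centered at $0$. The overlap of two such arcs is nonincreasing as one is rotated through $\varphi\in[0,\pi]$. Thus $w'$ is nonincreasing.

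Symmetry holds because $f'$ is even. For $0<\varphi\le\pi/2$, concavity and $w(0)=0$ give

$$0\le w'(\varphi)\le w(\varphi)/\varphi\le f'(\cos\varphi),$$

and symmetry covers the other half. By part 1, $f'(\cos\varphi)\ge\kappa/2$ for $\varphi\le1/(C\sigma)$. Since $w$ is nondecreasing on $[0,\pi/2]$, the lower bound on $w$ follows.

*Part 3.* We have $w_0=(\int g'(m)\phi(m/\sigma)\,dm)^2\le2/\pi$. Also $1-f(1)=\mathbb E[1-g(\sigma Z)^2]\le C/\sigma$, because $1-g^2$ is integrable. By part 2, $w\le w(\pi/2)=w_0$, and

$$\int_0^\pi(w_0-w)=\pi w_0-2f(1)\le C/\sigma.$$

Finally, use $f(\cos\varphi)=f(1)-\int_0^\varphi w$. ∎

### Proof of Lemma 3.2

*Construction.* Put $\tilde w(\varphi)=w(\max(\varphi,\pi/2))$. This function is nonincreasing and continuously differentiable, with $|\tilde w'|\le\kappa$. Let $\ell(t)=-t-\log(1-t)$. Define $t=t(\varphi)\in(0,1)$ as the unique root of

$$\tilde w(\varphi)\,t+\pi\kappa\,\ell(t)=w_0\sigma^{-2}.\tag{7}$$

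Set $N(\varphi)=(1-t(\varphi))\varphi$, and let $N_{+1}=N$ and $N_{-1}(\varphi)=\pi-N(\pi-\varphi)$.

Implicit differentiation gives

$$0\le t'=\frac{-\tilde w'\,t}{\tilde w+\pi\kappa t/(1-t)}\le\frac{1-t}\pi.$$

Hence $N'=1-t-\varphi t'\ge0$, so both maps are nondecreasing. Moreover, $N(\varphi)/\varphi$ is nonincreasing. It follows that $N(\alpha+\beta)\le N(\alpha)+N(\beta)$ whenever $\alpha+\beta\le\pi$.

*Proof of (3).* For $y=y'$, the claim follows from monotonicity and subadditivity of $N$. Otherwise we may take $y=1$ and $y'=-1$. Since $N(\varphi)\le\varphi\le N_{-1}(\varphi)$,

$$N(\alpha)-N_{-1}(\beta)\le|\alpha-\beta|\le N_{-1}(|\alpha-\beta|).$$

The bound in the other direction is equivalent to

$$N(\alpha)+N(\pi-\beta)\ge N(\pi-|\alpha-\beta|).$$

For $\alpha\le\beta$, this is subadditivity. For $\alpha>\beta$, the left side is at least $N(\beta)+N(\pi-\beta)\ge N(\pi)$, which suffices.

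*Proof of (2).* Since $f$ is odd, reflection reduces the claim to $y=1$. For bounded $\sigma$ all terms are bounded, so we may assume that $\sigma$ exceeds an absolute constant. From (7) and $\ell(t)\ge t^2/2$,

$$t^2\le C\sigma^{-3},\qquad\tilde w\,t\le w_0\sigma^{-2}.\tag{8}$$

In particular, $t\le1/2$ and $\sigma t^3=O(\sigma^{-3})$.

Let $U=f'(\cos\varphi)(\cos N(\varphi)-\cos\varphi)$. The addition formula gives

$$U=w(\varphi)\sin(t\varphi)-f'(\cos\varphi)\cos\varphi\,\big(1-\cos(t\varphi)\big).$$

Expand in $t$ and subtract $\varphi$ times (7), using $\ell(t)=t^2/2+O(t^3)$. We obtain

$$U-w_0\sigma^{-2}\varphi=(w-\tilde w)\,t\varphi-\tfrac12t^2\varphi B+O(\sigma^{-3}),\qquad B=\varphi\cos\varphi\,f'(\cos\varphi)+\pi\kappa.$$

The first term on the right vanishes for $\varphi\ge\pi/2$. For $\varphi<\pi/2$, we have $t\le\sigma^{-2}$ and

$$(w_0-w(\varphi))\,\varphi\le\int_0^\varphi(w_0-w)\le C/\sigma.$$

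So the first term is $O(\sigma^{-3})$.

For the second term, put $\zeta=\pi-\varphi$ and distinguish two cases.

- If $\zeta\ge1/\sigma$, then $\tilde w\ge1/C$. Thus $t\le C\sigma^{-2}$ and $|B|\le C\sigma$, so $t^2|B|\le C\sigma^{-3}$.
- If $\zeta<1/\sigma$, then $\varphi\cos\varphi=-\pi+O(\zeta)$ and $f'(\cos\varphi)=\kappa+O(\sigma^3\zeta^2)$. Thus $|B|\le C(1+\sigma^3\zeta^2)$. Since $\tilde w\ge\sigma\zeta/C$, (8) gives $\zeta t\le C\sigma^{-3}$. Together with $t^2\le C\sigma^{-3}$, this again yields $t^2|B|\le C\sigma^{-3}$.

Therefore $\sigma^2U=w_0\varphi+O(1/\sigma)=1-f(\cos\varphi)+O(1/\sigma)$, by Lemma 3.1. ∎

### Proof of Theorem 2

*The estimator.* Given $\mu$, the pairs $(x_i,\bar\psi_i)$ are independent. Since $\bar\psi_i$ is the score of the law of $x_i$ with respect to $\mu_i$, we have $\mathbb E[\bar\psi_i|\mu]=0$ and $\mathbb E[x_i\bar\psi_i|\mu]=g'(\mu_i)$.

Averaging $\hat Q$ over the rollout and the sign $z$ gives a constant plus $\sum_{i<j}A^s_{ij}x_ix_j$. Only one of these terms survives multiplication by $\bar\psi_i\bar\psi_j$ and averaging. By (6),

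$$\sigma^2\,\mathbb E[\hat Q\bar\psi_i\bar\psi_j\mid s]=\sigma^2A^s_{ij}\,\mathbb E[g'(\mu_i)g'(\mu_j)\mid s]=A^s_{ij}f'(R^s_{ij}).$$

Together with (4), this proves unbiasedness.

Let $I(\mu_i)=\mathbb E[\bar\psi_i^2|\mu]$. We have $I\le1$, because $\bar\psi_i=\mathbb E[u_i-\mu_i\mid x_i,\mu]$. The formula for the score and Mills' ratio give $I(m)\le Ce^{-m^2/4}$. Hence

$$\mathbb E[\bar\psi_i^2\bar\psi_j^2]\le\mathbb EI(\mu_i)\le C/\sigma.$$

The quantity $|\hat Q|$ is at most the rollout length, which is independent of the scores and has second moment at most $2H^2$. The batch error $e$ therefore satisfies $\mathbb E\|e\|^2\le v$, where $v=CH^4\sigma^3d^2/n$.

*Smoothness.* Consider a unit direction in $\Theta$. The first two derivatives of the expected reward vector $r_\theta$ are bounded in the supremum norm by $C\sigma$ and $C\sigma^3$. The same holds for the transition operator $P_\theta$, by the slope bound in the proof of Theorem 1. Differentiating $V=r_\theta+\gamma P_\theta V$ twice shows that the second derivative of $\eta$ is bounded by $L=C\sigma^3H^3$. The diameter of $\Theta$ is at most $D=2d\sqrt{|\mathcal S|}$.

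*Ascent.* Use step size $1/(2L)$ and put $\Delta=\theta_{t+1}-\theta_t$. For all $\theta'\in\Theta$, the projection satisfies

$$\langle\nabla\eta(\theta_t)+e-2L\Delta,\ \theta'-\theta_{t+1}\rangle\le0.$$

Taking $\theta'=\theta_t$ and using smoothness gives

$$\eta(\theta_{t+1})-\eta(\theta_t)\ge L\|\Delta\|^2-\|e\|^2/(2L).$$

Maximizing over $\theta'$ instead gives

$$G(\theta_t)\le\eta(\theta_{t+1})-\eta(\theta_t)+\tfrac L2\|\Delta\|^2+D\big(2L\|\Delta\|+\|e\|\big).$$

Sum both inequalities over $t$ and use $|\eta|\le H$ and the Cauchy–Schwarz inequality. For $v\le1$, we obtain

$$\frac1T\sum_{t<T}\mathbb EG(\theta_t)\le CD\big(\sqrt{LH/T}+\sqrt v\big).$$

Put $G_0=\epsilon_0\rho_{\min}/(\sigma^2H)$. The right side is at most $G_0$ when $T\ge CD^2LH/G_0^2$ and $n\ge CD^2H^4\sigma^3d^2/G_0^2$. Theorem 1 completes the proof. ∎

### Proof of Corollary 1

The number $\nu=\mathbb Eb_{il}^2\in[0,1]$ depends on neither $\theta$ nor the state. Expand the penalized reward in $b$ and replace each $b_{il}^2$ by $\nu$. This leaves the penalized return $\tilde\eta(\theta)$ unchanged.

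The resulting MDP has affine transitions and pairwise rewards whose coefficients have absolute sum at most $1+4d$. Two copies of actuator $i$ have coupling $2(1+D_i(s))/m^2\ge0$. Giving all copies the sign $\tau_i$ shows that the frustration is at most $\varepsilon$. After rescaling rewards, Theorem 1 gives

$$\tilde\eta^*-\tilde\eta(\theta)\le\frac{\sigma^2H}{\rho_{\min}}\tilde G(\theta)+CH\Big(\frac{dH}\sigma+\sigma^3\varepsilon\Big).$$

Since $p\ge0$, we have $\eta(\theta)\ge\tilde\eta(\theta)$.

Every action is within $1/m$, in the supremum norm, of one encoded by rows of the form $(1,\dots,1,-1,\dots,-1)$. On such rows the penalty vanishes, and replacing squares by $\nu$ changes the reward by at most $1/m$. The optimal action value is $2H$-Lipschitz in this norm. Rounding an optimal policy and applying (1) thus gives $\tilde\eta^*\ge\eta^*-CH^2/m$.

Terms depending on a single $x_i$ contribute zero to the mean of (5). The proof of Theorem 2 therefore applies to the rescaled problem. ∎

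### Proof of Lemma 3.5

Apply (1) to changes in one state. It shows that the vectors in that state locally maximize $F_q$ with $q=Q^\pi(s,\cdot)$ held fixed.

Let $\xi_0,\dots,\xi_d\in\mathbb R^k$ be centered jointly Gaussian vectors with $\mathbb E\xi_i\xi_j^\top=S_{ij}I$. Put $y_i=(I-v_iv_i^\top)\xi_i$, and move along $(v_i+ty_i)/\|v_i+ty_i\|$. At $t=0$, the correlation $\rho=v_i\cdot v_j$ satisfies

$$\dot\rho=y_i\cdot v_j+v_i\cdot y_j,\qquad\ddot\rho=2\,y_i\cdot y_j-\rho\big(\|y_i\|^2+\|y_j\|^2\big).$$

Taking expectations gives

$$\mathbb E\dot\rho^2=2(1-\rho^2)(1-S_{ij}\rho),\qquad\mathbb E\ddot\rho=2S_{ij}(k-2+\rho^2)-2(k-1)\rho.$$

Since $w'(\arccos\rho)=\rho f'(\rho)-(1-\rho^2)f''(\rho)$,

$$\tfrac12\,\mathbb E\frac{d^2}{dt^2}f(\rho)=(k-2)f'(\rho)(S_{ij}-\rho)-(1-S_{ij}\rho)\,w'(\arccos\rho).$$

At a local maximum, the sum of these expressions weighted by $A^s_{ij}$ is nonpositive. The claim follows from $|w'(\arccos\rho)|\le f'(\rho)$. ∎

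### Proof of Theorem 3

Let $y$ be an optimal vertex, with $y_0=1$. Call a pair *good* if $A_{ij}y_iy_j\ge0$. The other pairs have total weight at most $\varepsilon$.

Put $\rho_{ij}=\mathrm{sign}(A_{ij})R_{ij}$ and take $S=yy^\top$. In $\sum A_{ij}f'(R_{ij})(S_{ij}-R_{ij})$, a good pair contributes $|A_{ij}|f'(\rho_{ij})(1-\rho_{ij})$, and any other pair contributes at least $-2\kappa|A_{ij}|$. Stationarity therefore implies

$$\sum_{\text{good}}|A_{ij}|f'(\rho_{ij})(1-\rho_{ij})\le2\kappa\varepsilon.$$

In rank $k$, Lemma 3.5 gives the same bound with an extra factor $(k-1)/(k-3)\le3$.

We claim that $f(1)-f(\rho)\le\pi f'(\rho)(1-\rho)$. Write $\rho=\cos\varphi$, so that the left side is $\int_0^\varphi w$.

- For $\varphi\le\pi/2$, it is at most $\varphi w(\varphi)\le2\tan(\varphi/2)\,w(\varphi)=2f'(\rho)(1-\rho)$.
- For $\varphi\ge\pi/2$, it is at most $\pi w_0\le\pi f'(\rho)(1-\rho)$.

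Consequently,

$$F_q(R)\ge(1-\varepsilon)f(1)-6\pi\kappa\varepsilon-\varepsilon\ge1-C(1/\sigma+\sigma\varepsilon).$$

Substituting $\sigma=\varepsilon^{-1/2}$ proves the theorem. ∎

### Proof of Theorem 4

Each $q=Q^\pi(s,\cdot)$ is pairwise, so (4) remains valid and stationarity gives $G_q(R)=0$ in every state. Write $\langle A,M\rangle=\sum_{i<j}A_{ij}M_{ij}$. Let $S$ maximize this expression over $\mathcal E$, with value $\Gamma\ge\max q-q_0\ge0$.

Assign the vertices of a regular simplex to the colors. This gives $K\in\mathcal E$ with $K_{ij}=-1/(\chi-1)$ whenever $A_{ij}\ne0$. Entrywise products preserve $\mathcal E$, so testing with $M\circ K$ shows that

$$-(\chi-1)\Gamma\le\langle A,M\rangle\le\Gamma\qquad\text{for all }M\in\mathcal E.$$

By (6) and stationarity in the direction $S-R$,

$$F_q(R)-q_0\ge\sum_lc_l\Big(l\langle A,R^{\circ(l-1)}\circ S\rangle-(l-1)\langle A,R^{\circ l}\rangle\Big)\ge\Gamma\big(c_1-\chi(f'(1)-c_1)\big).$$

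Let $p_0=\Pr(|u_i|<1)$. Then (6) gives $c_1=\sigma^2p_0^2$ and $f'(1)\le\sigma^2p_0$. Here $u_i$ has variance $2\sigma^2$, so

$$1-p_0\le e^{-1/(4\sigma^2)}=\frac1{4\chi}\le\frac18.$$

It follows that

$$F_q(R)-q_0\ge\sigma^2p_0\big(p_0-\tfrac14\big)\Gamma\ge\frac{\max q-q_0}{8\log4\chi}.$$

Uniformly random actions give $q$ the mean $q_0$. The mixed policy in the statement therefore has nonpositive advantage in every state, and (1) proves the claim. ∎
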